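\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\tp}{top}
\newcommand{\relay}{\textsc{Relay}\xspace}
\newcommand{\plumatching}{\textsc{PluralityMatching}\xspace}
\newcommand{\pluveto}{\textsc{PluralityVeto}\xspace}

\title{Optimal Deterministic Metric Distortion\\ by Ordering the Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in a metric space, and each voter ranks the
candidates by distance. Gkatzelis, Halpern, and Shah proved that these
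rankings suffice to find, deterministically and in polynomial time, a
candidate whose total distance to the voters is within a factor $3$ of the
minimum, and within $2+\alpha$ if the space is $\alpha$-decisive.

We give a simpler proof. Starting from any voter, let each voter pass the turn
to a remaining voter whose top choice she ranks lowest, and elect the top
choice of the last voter. In the resulting cyclic order, every voter weakly
prefers the winner to the next voter's top choice. The bound follows by summing
the triangle inequality around the cycle. The argument builds on the
\pluveto proof of Kizilkaya and Kempe, but needs neither its candidate scores
nor its step of pairing vetoes with first-place votes.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the metric distortion problem consists of finite sets $V$ of
voters and $C$ of candidates, located in a space with metric $d$. We would like
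to select a candidate $c$ of small social cost $\SC(c)=\sum_{i\in V}d(i,c)$,
but we see only how each voter ranks the candidates by distance. The
\emph{distortion} of a rule is the worst-case ratio between the social cost of
its choice and that of the best candidate.

Anshelevich et al.~\cite{ABEPS} showed that every deterministic rule has
distortion at least $3$ once there are two candidates, and that Copeland's rule
achieves $5$. Munagala and Wang~\cite{MW} lowered the upper bound to
$2+\sqrt5$. They and Kempe~\cite{Kempe} also gave conditions, in terms of
perfect matchings, that suffice for distortion $3$. Gkatzelis, Halpern, and
Shah~\cite{GHS} closed the gap with the rule \plumatching. It returns a
candidate $a$ for which there is a bijection $M:V\to V$ such that each voter
$i$ weakly prefers $a$ to the top choice of voter $M(i)$. The difficulty is to
show that such a candidate exists. They deduced this from their
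Ranking-Matching Lemma, which they proved by studying minimal violations of
Hall's condition in weighted elections.

The simplest earlier proof that we know is due to Kizilkaya and
Kempe~\cite{KK22}. Their rule, \pluveto, gives each candidate a score equal to
its number of first-place votes. One by one, the voters take a point from their
least preferred candidate of positive score, and the last candidate to reach
zero wins. Pairing the vetoes against each candidate with the first-place votes
for it produces $M$. This argument remains the one used in recent
work~\cite{CRWW,CCW,SS}.

\subsection{Our Results \& Techniques}

We show that, once the voters are listed in a greedy order, $M$ can be taken to
be $i\mapsto i+1$. Here is the entire proof of the bound $3$.

\begin{quote}
Write $\tp(j)$ for the top choice of voter $j$. Number the voters
$1,\dots,n$ by choosing voter $1$ arbitrarily and letting voter $i+1$ be a
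not yet numbered voter whose top choice voter $i$ ranks lowest. Elect
$a=\tp(n)$, and read $n+1$ as $1$. Each voter $i$ weakly prefers $a$ to
$\tp(i+1)$: if $i<n$, she could have chosen voter $n$, and if $i=n$, then $a$
is her top choice. So, for every candidate $b$,
\begin{align*}
d(i,a)\le d(i,\tp(i+1))&\le d(i,b)+d(b,i+1)+d(i+1,\tp(i+1))\\
&\le d(i,b)+2\,d(i+1,b).
\end{align*}
Summing over $i$ gives $\SC(a)\le 3\SC(b)$.
\end{quote}

We call this rule \relay. Two ingredients are borrowed: the chain of triangle
inequalities is from~\cite{GHS}, and the use of least preferred remaining
options is from~\cite{KK22}. What is new, to our knowledge, is that the voters
eliminate one another along a single path, and that the last voter closes the
path into a cycle at no cost. One ordering thus determines the turns, the
winner, and the matching. Section~\ref{sec:veto} says which steps of the
\pluveto proof this removes.

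Section~\ref{sec:model} fixes notation and Section~\ref{sec:relay} isolates the
combinatorial step. Section~\ref{sec:dist} proves the main theorem
of~\cite{GHS} in full: the bound $2+\alpha$ on $\alpha$-decisive spaces for
every candidate that \plumatching may return, and its tightness with three or
more candidates. No outside result is used there. The weighted
Ranking-Matching Lemma is not needed, but Appendix~\ref{sec:weights} shows that
it follows from the same ordering.

\section{Model}\label{sec:model}

There are $n\ge1$ voters and $m$ candidates. Each is located at a point of a
metric space with metric $d$, and several may share a point.

\paragraph{Preference Profiles.}
An \emph{election} specifies a linear order $\succ_i$ on $C$ for each voter
$i$. Its first element is $\tp(i)$, and $a\succeq_i c$ means that $a\succ_i c$
or $a=c$. The metric is \emph{consistent} with the election if $a\succeq_i c$
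implies $d(i,a)\le d(i,c)$.

\paragraph{Social Choice Rules and Distortion.}
A deterministic rule maps each election on $C$, with any number of voters, to a
candidate. Its \emph{distortion} is the least $\rho$ such that its output $a$
satisfies $\SC(a)\le\rho\cdot\SC(b)$ for all elections, all consistent metrics,
and all $b\in C$.

\paragraph{Decisive Voters.}
For $\alpha\in[0,1]$, the space is \emph{$\alpha$-decisive}~\cite{AP} if
$d(i,\tp(i))\le\alpha\cdot d(i,c)$ for every voter $i$ and every
$c\ne\tp(i)$. Distortion on $\alpha$-decisive spaces is defined by allowing
only such metrics. The case $\alpha=1$ imposes no restriction.

\section{Relay Lemma}\label{sec:relay}

\begin{definition}[Rule \relay]
Give the first turn to any voter. While some voter has not had a turn, the
current voter passes the turn to one such voter, choosing one whose top choice
she ranks lowest. Return the top choice of the last voter.
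\end{definition}

The first voter and all ties may be settled in any fixed way. The rule runs in
time $O(nm)$: group the waiting voters by top choice, and let the current voter
read her ranking from the bottom until she reaches a nonempty group.

\begin{lemma}[Relay Lemma]\label{lem:relay}
In any election, number the voters $1,\dots,n$ in the order of their turns, and
read $n+1$ as $1$. The winner $a=\tp(n)$ satisfies $a\succeq_i\tp(i+1)$ for
every voter $i$.
\end{lemma}
\begin{proof}
If $i<n$, then $\tp(i+1)$ is the lowest of $\tp(i+1),\dots,\tp(n)$ in the
ranking of voter $i$, and $a$ is on this list. If $i=n$, then voter $i$ ranks
$a$ first.
\end{proof}

\begin{example}\label{ex}
Let $b\succ_1a\succ_1c$, \ $c\succ_2b\succ_2a$, and $a\succ_3b\succ_3c$, and
start with voter $1$. She ranks $\tp(2)=c$ below $\tp(3)=a$, so the turns go
$1,2,3$ and $a$ wins. The lemma says that $a\succeq_1c$, \ $a\succeq_2a$, and
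$a\succeq_3b$.
\end{example}

\section{The Distortion of Deterministic Rules}\label{sec:dist}

\begin{definition}[Rule \plumatching~\cite{GHS}]
A \emph{matching for} candidate $a$ is a bijection $M:V\to V$ with
$a\succeq_i\tp(M(i))$ for all $i\in V$. \plumatching returns any candidate that
has a matching.
\end{definition}

In the terminology of~\cite{GHS}, $M$ is a perfect matching in the integral
domination graph of $a$.

\begin{theorem}[\cite{GHS}]\label{thm:main}
In every election some candidate has a matching, and one can be found in
polynomial time. For every $\alpha\in[0,1]$, and however ties are broken,
\plumatching has distortion at most $2+\alpha$ on $\alpha$-decisive spaces,
with equality if $m\ge3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:relay}, the cyclic shift $i\mapsto i+1$ is a matching for the
winner of \relay.

Now let $a$ be any candidate with a matching $M$, and let $b\in C$. We claim
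that, for each voter $i$ and $j=M(i)$,
\begin{equation}\label{eq:step}
d(i,a)\le d(i,\tp(j))\le d(i,b)+(1+\alpha)\,d(j,b).
\end{equation}
The first inequality is consistency. The second is trivial if $\tp(j)=b$.
Otherwise it follows from $d(i,\tp(j))\le d(i,b)+d(b,j)+d(j,\tp(j))$ and
$d(j,\tp(j))\le\alpha\, d(j,b)$. Summing \eqref{eq:step} over $i$ gives
$\SC(a)\le(2+\alpha)\SC(b)$.

For tightness we use the example of~\cite[Appendix C]{GHS}. Take $k$ voters
with $a\succ b\succ c$, another $k$ with $c\succ b\succ a$, one with
$b\succ a\succ c$, and one with $b\succ c\succ a$. All voters rank any further
candidates below these three, so those candidates have no matching. Neither has
$a$, since the $k+1$ voters who rank it third would have to be matched to the
$k$ voters who rank it first. The same holds for $c$, so the rule returns $b$.

Place $a,b,c$ at mutual distance $1+\alpha$. Put the first $k$ voters at a
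point at distance $\alpha$ from $a$ and $1$ from both $b$ and $c$, the next $k$
at $c$, and the last two at $b$. Put each further candidate at distance $2$
from all other points. This metric is consistent and $\alpha$-decisive, and
\[
\frac{\SC(b)}{\SC(c)}=\frac{(2+\alpha)k}{k+2(1+\alpha)}
\longrightarrow 2+\alpha\qquad\text{as }k\to\infty.\qedhere
\]
\end{proof}

\begin{corollary}
For $m\ge2$, \plumatching, and in particular \relay, has distortion $3$ on
general metric spaces, and no deterministic rule does better.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\alpha=1$. For the lower bound,
which is from~\cite{ABEPS}, take two voters whose rankings begin $a\succ b$ and
$b\succ a$ and agree afterwards. By symmetry, assume that the rule does not
return $b$. On the real line, put $a$ at $0$, the first voter at $1$, the second
voter and $b$ at $2$, and the other candidates in order at $5,6,\dots$. Then
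$\SC(b)=1$, while every other candidate costs at least $3$.
\end{proof}

\subsection{Connecting \relay to \pluveto}\label{sec:veto}

The proof by \pluveto~\cite{KK22} has four steps.
\begin{enumerate}
\item The scores total $n$ and each voter removes one point, so every voter can
move and all scores end at zero.
\item Each candidate is therefore vetoed as often as it is ranked first, so the
vetoes can be paired bijectively with the first-place votes.
\item The winner is available at every turn, so each voter weakly prefers it to
the candidate she vetoes.
\item The triangle inequalities are summed and regrouped along the pairing.
\end{enumerate}
Our proof keeps step 3, adding only that the last voter gets her top choice. It
keeps step 4, where the regrouping is now a shift of the index. Steps 1 and 2
are gone. The earlier proof was already short, and the saving consists of these
two steps and the scores that they concern.

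Those steps can be shortened by treating the points as clones or labeled
tokens~\cite{Peters,CCW}. The process still has two pools, the voters yet to
move and the tokens yet to be removed, and the matching relates the two orders
in which they are emptied. In \relay a voter and her first-place vote leave
together. There is one pool and one order, and what remains after a turn is an
ordinary election with one voter fewer.

\relay is not just \pluveto run in the order of the turns. In Example~\ref{ex},
\pluveto with the order $1,2,3$ removes $c$, then $a$, and elects $b$. The
difference is that \relay discards the first voter's first-place vote without
anyone vetoing it. This keeps the path from returning to its start before it
has visited every voter. It is harmless because the last voter can be matched
to anybody. In fact she needs no partner, which gives a slightly stronger
bound.

\begin{proposition}\label{prop:slack}
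On an $\alpha$-decisive space, the winner $a$ of \relay started at voter $s$
satisfies $\SC(a)\le(2+\alpha)\SC(b)-(1+\alpha)\,d(s,b)$ for every $b\in C$.
\end{proposition}
\begin{proof}
Number the voters by turn, so that $s=1$. Sum \eqref{eq:step} with $j=i+1$ over
$i<n$, and add $d(n,a)\le d(n,b)$.
\end{proof}

\section{Other Related Work}\label{sec:related}

Voting by successive vetoes goes back to Mueller~\cite{Mueller} and
Moulin~\cite{Moulin}. Kizilkaya and Kempe~\cite{KK23} and Peters~\cite{Peters}
identified the candidates that have a matching with a plurality-weighted
version of Moulin's veto core, and obtained further rules of distortion $3$
from this connection. Peters also observed that \pluveto is serial dictatorship
with reversed preferences. In house allocation, moving from an agent to the
owner of the object she selects is a familiar device, used in Gale's top
trading cycles~\cite{ShapleyScarf} and in the mechanism of Abdulkadiro\u{g}lu
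and S\"onmez~\cite{AS}. Those procedures let an agent point back to an earlier
one and then clear the resulting cycle, whereas \relay only points forward.

\section{Discussion}\label{sec:disc}

The simpler argument also proves a little more. Lemma~\ref{lem:relay} shows
that some candidate always has a matching that is a single cycle through all
the voters. Proposition~\ref{prop:slack} with $\alpha=1$ shows that, if the
first voter is uniformly random, the expected social cost of \relay is at most
$3-2/n$ times the optimum. This is the guarantee of random
dictatorship~\cite{AP}, and here every possible outcome is also within a factor
$3$ of the optimum. On the other hand, the winner can depend on who starts, so
\relay with a fixed first voter lacks the anonymity of the simultaneous veto
rule of~\cite{KK23}.

\appendix
\section{The Ranking-Matching Lemma for Arbitrary Weights}\label{sec:weights}

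Nothing above depends on this appendix. Its purpose is to show that the same
ordering yields the weighted statement of~\cite{GHS}. A constructive proof by
fractional vetoes appears in~\cite{KK22}.

\begin{proposition}[Ranking-Matching Lemma~\cite{GHS}]
For every election and all probability vectors $p$ on $V$ and $q$ on $C$, there
are a candidate $a$ and a nonnegative $V\times C$ matrix $w$, with row sums $p$
and column sums $q$, such that $w(i,c)>0$ implies $a\succeq_i c$. They can be
found in strongly polynomial time.
\end{proposition}
\begin{proof}
For $N\ge1$, choose pairs $(i_1,c_1),\dots,(i_N,c_N)$ in $V\times C$ in which
each voter $i$ occurs $Np(i)$ times and each candidate $c$ occurs $Nq(c)$
times, with these numbers rounded up or down. Reorder the pairs as in \relay,
so that voter $i_k$ ranks $c_{k+1}$ lowest among $c_{k+1},\dots,c_N$ for each
$k<N$. Put $a_N=c_N$ and
\[
w_N(i,c)=\tfrac1N\,\bigl|\{k<N:\ i_k=i,\ c_{k+1}=c\}\bigr|.
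\]
Then $w_N(i,c)>0$ implies $a_N\succeq_i c$, and each row or column sum of $w_N$
is within $2/N$ of the corresponding entry of $p$ or $q$. Pass to a subsequence
on which $a_N$ is a fixed candidate $a$ and $w_N$ converges. The limit is the
required $w$.

To compute $a$ and $w$, try each candidate $a$, as in~\cite{GHS}. Join a source
to each voter $i$ with capacity $p(i)$, each voter $i$ to each candidate $c$
with $a\succeq_i c$ with capacity $1$, and each candidate $c$ to a sink with
capacity $q(c)$. The required matrices are exactly the flows of value $1$, and
a maximum flow can be computed in strongly polynomial time~\cite{EK}.
\end{proof}

\end{document}
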